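# Global error bounds for systems of convex polynomials under a rank condition at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ngai obtained Lipschitzian and Hölderian global error bounds for convex polynomial inequalities over a polyhedron $K$ under an assumption $(\mathcal A_\infty)$ on their recession functions. We replace it by a strictly weaker rank condition $(\mathcal B_\infty)$. Under $(\mathcal B_\infty)$, in any degree and dimension, local error bounds with a common exponent at all solutions imply a global error bound with that exponent. For $K=\mathbb R^n$, the new condition is the weakest possible one in terms of recession functions. Whenever it fails, some system with the same recession functions satisfies the Slater condition and has no global error bound with any exponent.

Mathematics Subject Classification: 49J52, 90C25, 90C31.

Key words: Error bound, convex polynomial, recession function, Abadie qualification condition

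## 1 Introduction

Let $f_1,\dots,f_p$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge2$, and let $K$ be a convex polyhedron. We study the system

$$\text{Find } x\in K \text{ with } f_j(x)\le 0,\quad j=1,\dots,p. \tag{1}$$

Its solution set $S$ is always assumed nonempty. Put $f=\max_{j\le p}f_j$ and let $\gamma\in(0,1]$. The system has a *global error bound with exponent* $\gamma$ if, for some $\tau>0$,

$$d(x,S)\le\tau\big([f(x)]_++[f(x)]_+^\gamma\big)\quad\text{for all }x\in K. \tag{2}$$

It has a *local error bound with exponent* $\gamma$ at $\bar x\in S$ if, for some $\tau>0$, one has $d(x,S)\le\tau[f(x)]_+^\gamma$ for all $x\in K$ near $\bar x$. A bound with $\gamma=1$ is called Lipschitzian.

Hoffman [7] proved the Lipschitzian global bound for affine systems. For convex quadratic systems, Luo and Luo [12] obtained it under the Slater condition, W. Li [11] showed that it is equivalent to the Abadie condition, and Wang and Pang [16] proved a Hölderian bound without qualification.

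In higher degree the local theory is well developed. Improving on [5, 13], Yi, Li and Pong [19] recently obtained the local exponent $d^{-\min\{m,n\}}$ for $m$ inequalities. Local bounds need not be global, however. An example going back to Shironin (see [9]) has two inequalities in four variables, a Slater point, and no global error bound. Hausdorff discontinuities of convex polynomial mappings are also the subject of [1, 3], whose full texts we have not consulted.

G. Li [9, 10] proved global bounds for one polynomial over a polyhedron and for special systems, such as Slater systems of polynomials that are bounded below. The closest work to ours is that of Ngai [13], who introduced the assumption

$$(\mathcal A_\infty)\qquad v\in K^\infty,\ \ \max_{j\le p}f_j^\infty(v)=0\ \Longrightarrow\ f_j^\infty(v)=0\ \text{ for all } j\le p.$$

Under it, he proved that the Abadie condition characterizes the Lipschitzian global bound [13, Theorem 5], and that (2) holds with $\gamma=2/((2d-1)^n+1)$ [13, Theorem 11]. This assumption excludes even the system $x_1\le0$, $x_2\le 0$ in $\mathbb R^2$.

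Our aim is to determine which recession functions force these conclusions. In Section 3 we introduce a condition $(\mathcal B_\infty)$ on $K^\infty,f_1^\infty,\dots,f_p^\infty$ and prove that it turns local error bounds into global ones with no loss in the exponent (Theorem 9). The condition follows from $(\mathcal A_\infty)$. It also holds whenever each $f_j$ is an affine function plus a polynomial in two linear forms, which may depend on $j$.

In Section 4 we prove that, for $K=\mathbb R^n$, the condition is necessary and sufficient for the conclusions to hold for all systems with the given recession functions (Theorem 13). For general $K$ we prove necessity only under an additional hypothesis (Theorem 11).

## 2 Preliminaries

We write $K^\infty$ for the recession cone of $K$, $(K^\infty)^\circ$ for its polar, $N(K,x)$ for the normal cone and $\delta_K$ for the indicator function. The recession function of a convex function $g:\mathbb R^n\to\mathbb R$ satisfies, for every $x$,

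$$g^\infty(v)=\lim_{t\to\infty}\frac{g(x+tv)-g(x)}t=\liminf_{t\to\infty,\ w\to v}\frac{g(tw)}t. \tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line.

Write $K=\{x: f_j(x)\le0,\ p<j\le m\}$ with $f_j$ affine for $j>p$, and put $I=\{1,\dots,m\}$. The *Abadie qualification condition* (AQC) holds at $x\in S$ if $N(S,x)$ is the convex cone generated by the vectors $\nabla f_j(x)$ with $j\in I$ and $f_j(x)=0$. It holds on all of $S$ under the *Slater condition*, namely $f(x_0)<0$ for some $x_0\in K$.

We shall use two known local results.

**Theorem 1** *(i) ([11, 14]; see [13, Theorem 4]) System (1) has a Lipschitzian local error bound at every point of $S$ if and only if (AQC) holds at every point of $S$.*

*(ii) ([19], applied to $f_1,\dots,f_m$) System (1) has a local error bound with exponent $d^{-\min\{m,n\}}$ at every point of $S$.*

The next lemma is a form of the standard slope criterion (cf. [2]).

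**Lemma 2** *Suppose that there is $\kappa>0$ such that $\|x^*\|\ge\kappa f(x)^{1-\gamma}$ whenever $x\in K$, $0<f(x)\le\kappa$ and $x^*\in\partial(f+\delta_K)(x)$. Then (2) holds.*

*Proof.* Let $x\in K$ with $0<f(x)\le\kappa$. Let $x'$ minimize $[f]_+^\gamma+\frac{\gamma\kappa}2\|\cdot-x\|$ over $K$, so that $f(x')\le f(x)$. If $f(x')>0$, then by concavity of $t^\gamma$ the point $x'$ is a local minimizer of $\gamma f(x')^{\gamma-1}f+\frac{\gamma\kappa}2\|\cdot-x\|$ on $K$. This yields a subgradient of $f+\delta_K$ at $x'$ of norm at most $\frac\kappa2f(x')^{1-\gamma}$, which is impossible. Hence $x'\in S$ and $d(x,S)\le\frac2{\gamma\kappa}f(x)^\gamma$.

If $f(x)>\kappa$, let $\bar x$ be the projection of $x$ on $S$. Applying the estimate just proved to $\bar x+\frac\kappa{f(x)}(x-\bar x)$ gives $d(x,S)\le Cf(x)$. □

For a convex polynomial $g$ and a point $a$, put

$$G_a(y)=g(a+y)-g(a)-\langle\nabla g(a),y\rangle.$$

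The following lemma applies to every $G_a$, with a constant independent of $a$.

**Lemma 3** *Let $G\ge0$ be a convex polynomial of degree at most $d$ with $G(0)=0$, and let $G^{(q)}$ be its homogeneous part of degree $q$. With $C$ depending only on $d$, one has for all $y,y'$:*

*(a) $|G^{(q)}(y)|\le CG(y)$;*

*(b) $G(y\pm y')+|\langle\nabla G(y),y'\rangle|\le C\,(G(y)+G(y'))$;*

*(c) $G(y)\le C\,(\langle\nabla G(y),y\rangle-G(y))$.*

*Proof.* Put $\psi(t)=G(ty)$, so that $\max_{[0,1]}|\psi|=G(y)$. All norms on univariate polynomials of degree at most $d$ are equivalent. This gives (a) and $G(\pm2y)\le CG(y)$. Then (b) follows from

$$2G(y\pm y')\le G(2y)+G(\pm2y'),\qquad \pm\langle\nabla G(y),y'\rangle\le G(y\pm y').$$

For (c), note that $\psi(1)=\int_0^1(1-t)|\psi''|\,dt$ and $\psi'(1)-\psi(1)=\int_0^1t|\psi''|\,dt$ are two norms of $\psi''$. □

The next facts are essentially known; see [4, 18] and [8, Section 2].

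**Lemma 4** *Let $g$ be a convex polynomial and $L=\operatorname{dom}g^\infty$.*

*(i) $L$ is a subspace, and there is $\ell\in L$ such that $g(x+v)=g(x)+\langle\ell,v\rangle$ for all $x\in\mathbb R^n$ and $v\in L$.*

*(ii) If $e\notin L$, the polynomial $\theta\mapsto g(x+\theta e)$ has a degree $q\ge2$ and a positive leading coefficient, both independent of $x$.*

*Proof.* (i) The polynomial $\theta\mapsto G_0(\theta v)$ has no constant or linear term. So $v\in L$ if and only if it vanishes identically, which by convexity amounts to $G_0(v)=0$. By Lemma 3(b), $L$ is a subspace. For $v\in L$, the polynomial $\theta\mapsto g(x+\theta v)$ has the finite asymptotic slope $g^\infty(v)=\langle\nabla g(0),v\rangle$, so it is affine. Let $\ell$ be the projection of $\nabla g(0)$ on $L$.

(ii) Let $c_0\theta^q$ be the leading term of $g(\theta e)$. Then $q\ge2$ and $c_0>0$. For $0<\lambda<1$, convexity gives

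$$g(x+\theta e)\le\lambda g(\theta e/\lambda)+O(1),\qquad g(\lambda\theta e)\le\lambda g(x+\theta e)+O(1).$$

Letting $\theta\to\infty$ and then $\lambda\to1$, we get $g(x+\theta e)/\theta^q\to c_0$. □

Finally, we use Whitney's decomposition theorem ([17]; [15, Chapter 4]). A *circuit* is a minimal linearly dependent list of vectors. Any finite list of vectors splits into *components* whose spans form a direct sum, and two distinct members lie in the same component exactly when they lie in a common circuit.

**Lemma 5** *Let $(V_j)_{j\in T}$ be finitely many subspaces of $\mathbb R^n$, and write $V_A=\sum_{j\in A}V_j$. For $i\in T$ and $\zeta\in V_T$, at least one of the following holds.*

*(a) $\zeta=\sum_{j\in J}u_j$, where $i\in J\subseteq T$ and the vectors $u_j\in V_j$ are linearly independent.*

*(b) There is $A\subseteq T$ with $i\in A$, $V_A\cap V_{T\setminus A}=\{0\}$ and $\zeta\in V_{T\setminus A}$.*

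*Proof.* If $V_i=\{0\}$, take $A=\{i\}$. Otherwise, for each nonzero $V_j$ let $E_j$ be the circuit formed by a basis of $V_j$ and the sum of that basis. Consider the list formed by $\zeta$ and all the $E_j$. Let $A$ be the set of $j$ for which $E_j$ lies in the component of $E_i$.

If $\zeta$ is outside this component, then $V_A\cap(V_{T\setminus A}+\mathbb R\zeta)=\{0\}$, which gives (b). Otherwise some circuit contains $\zeta$ and a member of $E_i$. It expresses $\zeta$ as a combination, with nonzero coefficients, of independent vectors. Grouping the terms by $j$ gives (a). □

## 3 Lipschitzian and Hölderian global error bounds over polyhedral constraints

For $j\in I$, let $L_j$ and $\ell_j$ be given by Lemma 4 for $f_j$. Put

$$U_j=L_j^\perp,\qquad N_j=\{v: f_j^\infty(v)=0\}=L_j\cap\ell_j^\perp,$$

and let $P_j$ be the orthogonal projection on $U_j$. Thus $f_j(x)=f_j(P_jx)+\langle\ell_j,x\rangle$, and $U_j$ carries the nonlinear variables of $f_j$. The function $f_j$ is invariant under translation by $N_j$. Its gradient is invariant under translation by $L_j$ and takes values in $\ell_j+U_j$. For $j>p$ we have $U_j=\{0\}$, and the vectors $\ell_j$, $j>p$, generate $(K^\infty)^\circ$.

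An orthonormal list $(v_1,\dots,v_r)$, $r\ge0$, is a *recession flag* if, for each $j\in I$, the first $v_s$ outside $N_j$ (when there is one) satisfies $f_j^\infty(v_s)<0$. Its span is a *recession subspace*. In other words, $v_1$ is a recession direction of $S$, $v_2$ is one after the inequalities with $f_j^\infty(v_1)<0$ are deleted, and so on. Such deletions are a classical device; see [4] and the proof of [13, Theorem 7]. Put

$$\Delta=\operatorname{conv}\bigcup_{j\le p}(\ell_j+U_j)+(K^\infty)^\circ .$$

Our assumption is the following.

> $(\mathcal B_\infty)$ If $W$ is a recession subspace, $J\subseteq\{1,\dots,p\}$, and $u_j\in U_j\cap W^\perp$ $(j\in J)$ are linearly independent with $\sum_{j\in J}u_j\in\Delta$, then $\dim P_iW\le1$ for all $i\in J$.

A triple $(W,(u_j)_{j\in J},i)$ violating this requirement will be called an *obstruction*.

The condition depends only on $K^\infty,f_1^\infty,\dots,f_p^\infty$. Indeed, the requirements on a flag for $j>p$ say that $(\langle a,v_s\rangle)_s$ is lexicographically nonpositive for every $a\in(K^\infty)^\circ$.

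**Proposition 6** *Condition $(\mathcal B_\infty)$ holds if $(\mathcal A_\infty)$ holds. It also holds if $\dim U_j\le2$ for all $j$.*

*Proof.* Consider an obstruction. Since $0\ne u_i\in U_i$ is orthogonal to $P_iW$, we have $\dim U_i\ge3$. This proves the second assertion.

For the first, take a recession flag spanning $W$. Let $v_s$ be its first vector outside $\bigcap_{j\le p}N_j$, which exists because $P_iW\ne\{0\}$. For large $M$, the vector $v=\sum_{\sigma\le s}M^{s-\sigma}v_\sigma$ lies in $K^\infty$. Also $f_j^\infty(v)=f_j^\infty(v_s)\le0$ for all $j\le p$, strictly for some $j$. Under $(\mathcal A_\infty)$ all these inequalities are strict. Then $v\perp U_j$ for all $j$, whereas $\langle\cdot,v\rangle<0$ on $\Delta$. This contradicts $\sum_J u_j\in\Delta$. □

We separate a sequence into its orders of growth. This decomposition is standard (see, e.g., [6]).

**Lemma 7** *Suppose that $f_j(x_k)$ is bounded above for every $j\in I$. Then, along a subsequence,*

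$$x_k=\sum_{s=1}^rt_{s,k}v_s+z_k,\qquad z_k\to\bar z,\qquad t_{s,k}\to+\infty,\qquad t_{s+1,k}/t_{s,k}\to0, \tag{4}$$

*where $(v_1,\dots,v_r)$ is a recession flag.*

*Proof.* If there is a convergent subsequence, take $r=0$. Otherwise assume $x_k/\|x_k\|\to v_1$, put $t_{1,k}=\langle x_k,v_1\rangle$, and repeat with $x_k-t_{1,k}v_1\in v_1^\perp$. This gives (4). If $v_s$ is the first vector outside $N_j$, then $f_j(x_k)=f_j(t_{s,k}w_k)$ with $w_k\to v_s$. By (3), $f_j^\infty(v_s)\le0$, and the inequality is strict since $v_s\notin N_j$. □

For a sequence as in (4) we often omit the index $k$. We write $W_s=\operatorname{span}\{v_1,\dots,v_s\}$, let $\Pi_s$ be the orthogonal projection on $W_s$, and put

$$y_s=\sum_{\sigma\ge s}t_\sigma v_\sigma,\qquad h_s=y_s/t_s .$$

Note that $h_s\to v_s$. The next lemma is the main estimate.

**Lemma 8** *In the situation of Lemma 7, let $j\in I$ be such that $f_j(x_k)$ is bounded. The following hold for all large $k$.*

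*(i) If $1\le s\le r$ and $\dim P_jW_{s-1}\le1$, then*

$$\langle\nabla f_j(x_k),h_s\rangle\ge c\,|\langle\nabla f_j(x_k),v_s\rangle|-C\,\|\Pi_{s-1}\nabla f_j(x_k)\|. \tag{5}$$

*(ii) If $\dim P_jW_r\le1$ and $W_r\not\subseteq N_j$, then $\|\nabla f_j(x_k)\|\le C\|\Pi_r\nabla f_j(x_k)\|$.*

*Proof.* Write $g=f_j$, $x=x_k$, $y=y_s$ and $\pi=\|\Pi_{s-1}\nabla g(x)\|$. For (ii), take $s=r+1$ and $y=0$.

*Case 1: $W_{s-1}\subseteq N_j$.* Only (i) is concerned, and it is trivial if $W_r\subseteq N_j$. Otherwise let $v_\sigma$, $\sigma\ge s$, be the first vector outside $N_j$. Then $g(z+y)=g(x)$ is bounded, and

$$\langle\nabla g(z),y\rangle=t_\sigma(\langle\ell_j,v_\sigma\rangle+o(1)),\qquad \langle\ell_j,v_\sigma\rangle<0.$$

Hence $G_z(y)\ge ct_\sigma$. By Lemma 3(c),

$$\langle\nabla g(x),y\rangle=\langle\nabla G_z(y),y\rangle-G_z(y)+g(x)-g(z)\ge ct_\sigma.$$

The number $\langle\nabla g(x),v_s\rangle=\langle\ell_j,v_s\rangle$ is constant, and is zero if $\sigma>s$. So (5) holds.

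*Case 2: $W_{s-1}\not\subseteq N_j$.* The derivative of $g$ along the first vector outside $N_j$ is a nonzero constant, so $\pi\ge c$. We define $e,\theta,q$ as follows.

- If $W_{s-1}\subseteq L_j$, put $e=0$, $\theta=t_1$ and $q=1$.
- Otherwise let $e=v_{\sigma_0}$ be the first vector outside $L_j$, and let $q\ge2$ be given by Lemma 4(ii). Since $P_jW_{s-1}=\mathbb RP_je$, we have $\sum_{\sigma<s}t_\sigma v_\sigma\in\theta e+L_j$ for numbers $\theta$ with $\theta/t_{\sigma_0}\to1$.

In both cases $\nabla g(x)=\nabla g(\theta e+y+z)$. Moreover, the coefficients of $g(\theta e+\cdot)-g(\theta e)$ are fixed polynomials in $\theta$ of degree at most $q-1$.

In (ii) we have $y=0$, so $\nabla g(x)=O(\theta^{q-1})$. If $e\ne0$, Lemma 4(ii) gives $\pi\ge\langle\nabla g(\theta e+z),e\rangle\ge c\theta^{q-1}$. If $e=0$, then $\pi\ge c$ suffices. This proves (ii).

Now let $s\le r$, so that $t_s/\theta\to0$. Put $G=G_{\theta e}$. We claim that, for large $k$,

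$$G(t_sv_s)\le CG(y). \tag{6}$$

Otherwise, along a subsequence, $G(t_sv_s)>0$ and $G(y)/G(t_sv_s)\to0$. For $\eta=(\eta_s,\dots,\eta_r)$ write

$$H_k(\eta)=G\Big(\sum_{\sigma\ge s}t_\sigma\eta_\sigma v_\sigma\Big)=\sum_\beta c_\beta(\theta)\,t^\beta\eta^\beta,$$

where the polynomials $c_\beta$ do not depend on $k$. Divide $H_k$ by the largest modulus of its coefficients and pass to a subsequential limit $H\ne0$. The polynomial $H$ is convex and nonnegative, and $H(0)=H(1,\dots,1)=0$. It therefore vanishes on the line through these two points, and Lemma 4(i) gives $\sum_\sigma\partial H/\partial\eta_\sigma=0$.

Take a monomial $\eta^\beta$ of $H$ and an index $\sigma$ with $\beta_\sigma>0$. Its derivative in $\eta_\sigma$ must cancel in this sum. So $H$ also contains $\eta^{\beta'}=\eta^\beta\eta_{\sigma'}/\eta_\sigma$ for some $\sigma'\ne\sigma$. Consequently $c_\beta(\theta)t_\sigma/(c_{\beta'}(\theta)t_{\sigma'})$ has a finite nonzero limit, and $t_\sigma/t_{\sigma'}$ is asymptotic to a constant times an *integer* power of $\theta$. But this ratio or its inverse tends to infinity and is $o(\theta)$. This contradiction proves (6).

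We have $\nabla g(x)=\nabla g(\theta e)+\nabla G(y+z)$ and $\|\nabla g(\theta e)\|+G(z)=O(\theta^{q-1})$. Convexity, Lemma 3(b) and (6) give

$$\langle\nabla g(x),y\rangle\ge G(y+z)-G(z)-Ct_s\theta^{q-1}\ge cG(y)-Ct_s\theta^{q-1},$$

$$t_s|\langle\nabla g(x),v_s\rangle|\le C\big(G(y+z)+G(t_sv_s)+t_s\theta^{q-1}\big)\le C\big(G(y)+t_s\theta^{q-1}\big).$$

Therefore

$$\langle\nabla g(x),h_s\rangle\ge c|\langle\nabla g(x),v_s\rangle|-C\theta^{q-1}. \tag{7}$$

If $e=0$, this implies (5). If $e\ne0$, then $(\theta e+y+z)/\theta\to e$ and $G_0^{(q)}(e)>0$. Lemma 3(a) and $q\ge2$ yield $g(\theta e+y+z)\ge c\theta^q$. Hence

$$c\theta^q\le g(\theta e+y+z)-g(z)\le\langle\nabla g(x),\theta e+y\rangle\le\theta\pi+t_s\langle\nabla g(x),h_s\rangle.$$

Substituting this in (7), we obtain

$$(1+Ct_s/\theta)\,\langle\nabla g(x),h_s\rangle\ge c|\langle\nabla g(x),v_s\rangle|-C\pi.$$

Since $t_s/\theta\to0$, (5) follows. □

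**Theorem 9** *Suppose that (1) satisfies $(\mathcal B_\infty)$, and let $\gamma\in(0,1]$. The following statements are equivalent.*

*(i) The system has a global error bound with exponent $\gamma$.*

*(ii) The system has a local error bound with exponent $\gamma$ at every point of $S$.*

*Proof.* Clearly (i) implies (ii). Assume that (ii) holds and (i) fails.

*Step 1: a minimal relation between gradients.* By Lemma 2 there are $x_k\in K$ and $x_k^*\in\partial(f+\delta_K)(x_k)$ with $0<f(x_k)\to0$ and $f(x_k)^{\gamma-1}x_k^*\to0$. Hence there are $\lambda_{j,k}\ge0$ such that the vectors $\xi_{j,k}=\lambda_{j,k}\nabla f_j(x_k)$ satisfy

$$\sum_{j\in I}\xi_{j,k}\to0,\qquad\sum_{j\le p}\lambda_{j,k}=f(x_k)^{\gamma-1}.$$

Here $\lambda_{j,k}>0$ only if $f_j(x_k)=f(x_k)$ (for $j\le p$) or $f_j(x_k)=0$ (for $j>p$).

Pass to a subsequence such that (4) holds, the support of $(\lambda_{j,k})_j$ is fixed, each $\lambda_{j,k}$ has a limit in $[0,\infty]$, and for a fixed $j_0\le p$,

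$$\lambda_{j_0,k}\ge f(x_k)^{\gamma-1}/p\ge1/p. \tag{8}$$

Let $T$ be a minimal subset of the support such that $j_0\in T$ and $\sum_{j\in T}\xi_{j,k}\to0$. By minimality,

$$\sum_{j\in A}\xi_{j,k}\not\to0\quad\text{whenever }\emptyset\ne A\subseteq T\setminus\{j_0\}. \tag{9}$$

Let $s$ be the first index such that $\dim P_iW_s\ge2$ for some $i\in T$, and let $s=r$ if there is none. Put $W=W_s$. For $1\le\sigma\le s$, multiplying (5) by $\lambda_{j,k}$ and summing over $T$ gives

$$c\sum_{j\in T}|\langle\xi_{j,k},v_\sigma\rangle|\le\Big\langle\sum_{j\in T}\xi_{j,k},h_\sigma\Big\rangle+C\sum_{j\in T}\|\Pi_{\sigma-1}\xi_{j,k}\|.$$

By induction on $\sigma$,

$$\Pi_s\xi_{j,k}\to0\quad\text{for every }j\in T. \tag{10}$$

Put $T_0=\{j\in T:\lambda_{j,k}\to0\}$ and $T_+=T\setminus T_0$, so that $j_0\in T_+$. If $v_\sigma$ is the first vector outside $N_j$, then $\langle\xi_{j,k},v_\sigma\rangle=\lambda_{j,k}f_j^\infty(v_\sigma)$. So (10) shows that

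$$j\in T,\ \ W\not\subseteq N_j\ \Longrightarrow\ j\in T_0. \tag{11}$$

*Step 2: $\dim P_iW\le1$ for all $i\in T$.* Suppose that $\dim P_iW\ge2$ for some $i\in T$. Then $i\in T_0$ by (11). Define

$$V_j=U_j\cap W^\perp\quad(j\in T_0),\qquad V_j=\mathbb R\ell_j+U_j\quad(j\in T_+).$$

We repeatedly use the following fact: if the distances from a sequence to two subspaces tend to zero, so does its distance to their intersection. With (10), it gives $d(\xi_{j,k},V_j)\to0$ for $j\in T_0$. For $j\in T_+$ we have $\xi_{j,k}\in V_j$.

Consider

$$\Gamma=\Big\{\sum_{j\in T_+}(\mu_j\ell_j+u_j):\ \mu_j>0,\ u_j\in U_j\Big\},\qquad E=V_{T_+}\cap V_{T_0}.$$

The set $\Gamma$ is open in $V_{T_+}$. Since $\lambda_{j,k}$ stays away from zero for $j\in T_+$, it contains a ball of $V_{T_+}$ of fixed radius about $\zeta_k=\sum_{j\in T_+}\xi_{j,k}$. Also $d(\zeta_k,V_{T_0})\to0$, so $d(\zeta_k,E)\to0$. Thus $\Gamma\cap E$ is nonempty and open in $E$.

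Because $j_0\in T_+$ and $j_0\le p$, every element of $\Gamma$ has a positive multiple in $\Delta$. Apply Lemma 5 to $(V_j)_{j\in T_0}$, the index $i$, and any $\zeta\in\Gamma\cap E$. Alternative (a) would give an obstruction after scaling, so (b) holds. Finitely many proper subspaces of $E$ cannot cover $\Gamma\cap E$. Hence a single set $A\subseteq T_0$, with $i\in A$, satisfies

$$V_A\cap V_{T_0\setminus A}=\{0\},\qquad E\subseteq V_{T_0\setminus A}.$$

It follows that $V_A\cap V_{T\setminus A}=\{0\}$. Indeed, if $u=u'+u''$ with $u\in V_A$, $u'\in V_{T_0\setminus A}$ and $u''\in V_{T_+}$, then $u''\in E$, and so $u=0$.

The distances from $\sum_{j\in A}\xi_{j,k}$ to both $V_A$ and $V_{T\setminus A}$ tend to zero. So this sum tends to zero, contrary to (9).

*Step 3: return to a bounded set.* By Step 2, $W=W_r$. Suppose that $W\not\subseteq N_j$ for some $j\in T$. Then $j\ne j_0$ by (11), and $\xi_{j,k}\to0$ by (10) and Lemma 8(ii). This contradicts (9). Hence $W\subseteq N_j$ for all $j\in T$.

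Put $w=\sum_{\sigma=1}^rM_\sigma v_\sigma$, where $M_\sigma=M^{(d+1)^{r-\sigma}}$. If $W\not\subseteq N_j$ and $v_\sigma$ is the first vector outside $N_j$, then

$$f_j(\bar z+w)=M_\sigma f_j^\infty(v_\sigma)+o(M_\sigma)\quad\text{as }M\to\infty.$$

Fix $M$ so that all these values are negative, and put $\bar x_k=z_k+w$. For the indices with $W\subseteq N_j$, the value and gradient of $f_j$ are the same at $\bar x_k$ and $x_k$. So for large $k$ we have $\bar x_k\in K$ and $f(\bar x_k)=f(x_k)$, and $\bar x_k\to\bar z+w\in S$.

Let $\hat x_k$ be the projection of $\bar x_k$ on $S$. By (8) and convexity,

$$\frac{f(\bar x_k)^\gamma}p\le\sum_{j\in T}\lambda_{j,k}\big(f_j(\bar x_k)-f_j(\hat x_k)\big)\le\Big\|\sum_{j\in T}\xi_{j,k}\Big\|\,d(\bar x_k,S).$$

Since the norm tends to zero, this contradicts the local error bound at $\bar z+w$. □

Theorems 1 and 9 give the following extension of Theorems 5 and 11 of [13]. The exponent in (ii) is the local exponent of [19]; our contribution is its global validity under $(\mathcal B_\infty)$.

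**Corollary 10** *Suppose that (1) satisfies $(\mathcal B_\infty)$.*

*(i) A Lipschitzian global error bound holds if and only if (AQC) holds at every point of $S$. In particular, it holds under the Slater condition.*

*(ii) With no further qualification, (2) holds with $\gamma=d^{-\min\{m,n\}}$.*

*Remark.* It suffices to exclude obstructions with $\deg f_i>2$. Indeed, let $f_j$ be quadratic and let $v_\sigma$, $\sigma<s$, be the first vector outside $L_j=\ker\nabla^2f_j$. Then $\nabla f_j(x_k)/t_\sigma\to\nabla^2f_j\,v_\sigma$, and so $\|\nabla f_j(x_k)\|\le C\|\Pi_{s-1}\nabla f_j(x_k)\|$. Thus Lemma 8 holds for $f_j$ with no rank restriction, and such indices can be ignored when choosing $s$ in Step 1 and $i$ in Step 2. In this form, Corollary 10(i) also contains the quadratic theorems of [11, 12].

## 4 Necessity of the rank condition

We now show that every obstruction can be turned into a counterexample. The perturbation used has arbitrarily small coefficients, but it may raise the degree.

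**Theorem 11** *Let $(W,(u_j)_{j\in J},i)$ be an obstruction for (1), and let $x_0\in S$. There are convex polynomials $\varphi_1,\dots,\varphi_p\ge0$ vanishing at $x_0$ with the following property. For every $\varepsilon>0$, the polynomials $\tilde f_j=f_j+\varepsilon\varphi_j$ satisfy $\tilde f_j^\infty=f_j^\infty$, and there are points $x_k$ with*

$$\max_{j\le p}[\tilde f_j(x_k)]_++d(x_k,K)\to0,\qquad d(x_k,\tilde S)\to\infty,$$

*where $\tilde S=\{x\in K:\tilde f_j(x)\le0,\ j\le p\}$. One can take $x_k\in K$ if*

$$u_i\notin(K^\infty)^\circ+\operatorname{span}\{u_j:j\in J\setminus\{i\}\}, \tag{12}$$

*which is automatic for $K=\mathbb R^n$.*

We need a family of polynomials with adjustable weights. The idea of using a mixed term that is linear in the variable of highest degree comes from Shironin's example.

**Lemma 12** *Let $a\ge2$ and $q\ge1$ be integers, let $b=aq+1$, and let $\omega$ be a positive multiple of $6ab$. There is a convex polynomial $\Phi$ on $\mathbb R^3$ such that*

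$$\Phi(t^bx_1,t^ax_2,tx_3)=t^\omega\Phi(x),\qquad\Phi(x)\ge\max\{x_1^{\omega/b},x_3^\omega\},$$

*and $\partial_3\Phi(1,1,x_3)<0$ for all $x_3\le0$.*

*Proof.* Put

$$\rho=x_1^{2a}+x_2^{2b}+x_3^{2ab},\qquad M_1=x_1^{2a}x_2^b,\qquad M_2=x_1^{2a-1}x_2^{b+q},\qquad F=M_1-x_3M_2.$$

For the weights $(b,a,1)$, both $\rho^3$ and $F^2$ are homogeneous of degree $6ab$.

Let $x_1x_2\ne0$, and let primes denote derivatives in a direction $h$. Put

$$A=|M_1|+|x_3M_2|,\qquad \eta=|h_1/x_1|+|h_2/x_2|,\qquad Z=|h_3M_2|.$$

Differentiating the monomials gives $|F|\le A$, $|F'+h_3M_2|\le CA\eta$ and $|F''|\le C(A\eta^2+Z\eta)$. Hence

$$(F^2)''\ge Z^2-CA\eta Z-CA^2\eta^2\ge-C'A^2\eta^2.$$

Since $|x_1|+|x_2^qx_3|\le2\rho^{1/(2a)}$, we have $A\le2\rho\min\{|x_1|^a,|x_2|^b\}$. Thus

$$A^2\eta^2\le8\rho^2\big(x_1^{2a-2}h_1^2+x_2^{2b-2}h_2^2\big)\le8\rho^2\rho''\le\tfrac83(\rho^3)''.$$

For a large $C_0\ge1$, the Hessian of $C_0\rho^3+F^2$ is therefore positive semidefinite on a dense set, and hence everywhere.

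Take $\Phi=(C_0\rho^3+F^2)^{\omega/(6ab)}$. It is convex and has the stated homogeneity and lower bound. At $(1,1,0)$ we have $\partial_3\rho=0$ and $\partial_3(F^2)=-2$, so $\partial_3\Phi<0$ there. Convexity extends this to all $x_3\le0$. □

We also record that, for a recession subspace $W$, numbers $\mu_j\ge0$ and vectors $u_j'\in U_j$,

$$\sum_{j\in I}\mu_j(\ell_j+u'_j)\in W^\perp\ \Longrightarrow\ W\subseteq N_j\text{ whenever }\mu_j>0. \tag{13}$$

Otherwise, the first vector of the flag outside $\bigcap_{\mu_j>0}N_j$ would have a negative inner product with the sum.

*Proof of Theorem 11.* Assume $x_0=0$. Enlarge $W$ to a recession subspace that is maximal among those orthogonal to all $u_j$, $j\in J$. Let $(v_1,\dots,v_r)$ be a recession flag spanning it, and again write $W_s=\operatorname{span}\{v_1,\dots,v_s\}$. Put

$$B=\{j\in I:W\subseteq N_j\},\qquad J'=J\setminus(B\cup\{i\}).$$

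For $j\notin B$, let $v_{\sigma(j)}$ be the first vector outside $N_j$. Note that $i\notin B$.

*Step 1: a bounded set.* The closed convex set

$$Q=\{y\in W^\perp: f_j(y)\le0\ (j\in B),\ \ |\langle u_j,y\rangle|\le1\ (j\in J'),\ \ \langle u_i,y\rangle\ge-1\}$$

contains $0$. We claim that it is bounded. Otherwise, let $v\in W^\perp$ be a unit recession direction of $Q$. For $j\in B$ we have $f_j^\infty(v)\le0$, so $v\perp U_j$ and $\langle\ell_j,v\rangle\le0$. In particular $v\perp u_j$ for all $j\in J\setminus\{i\}$. Applying (13) to $\sum_Ju_j\in\Delta$, we get

$$0\le\langle u_i,v\rangle=\Big\langle\sum_{j\in J}u_j,v\Big\rangle\le0.$$

So $(v_1,\dots,v_r,v)$ is a recession flag orthogonal to all $u_j$, contrary to maximality.

*Step 2: the perturbation.* For $l=1,2$, let $s_l$ be the first index with $\dim P_iW_{s_l}=l$. Then $\sigma(i)<s_1<s_2$. Choose $\eta_l\in U_i\cap W_{s_l-1}^\perp$ with $\langle\eta_l,v_{s_l}\rangle=1$.

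Starting from $\alpha_{r+1}=1$, choose integers $\alpha_r,\dots,\alpha_1$ successively with

$$\alpha_s\ge d\alpha_{s+1}+d+3,$$

and such that $a=\alpha_{s_2}$, $b=\alpha_{s_1}$ and $\omega=\alpha_{\sigma(i)}$ satisfy the hypotheses of Lemma 12. Write $\omega_j=\alpha_{\sigma(j)}$ for $j\notin B$. Define

$$\varphi_i(x)=\Phi(\langle\eta_1,x\rangle,\langle\eta_2,x\rangle,\langle u_i,x\rangle),\qquad\varphi_j(x)=\langle u_j,x\rangle^{2\omega_j}\quad(j\in J'),$$

and $\varphi_j=0$ for all other $j\in I$. Each $\varphi_j$ is convex, nonnegative and invariant under $L_j$. Hence $\tilde f_j^\infty=f_j^\infty$.

Fix $\varepsilon>0$, put $\beta=-f_i^\infty(v_{\sigma(i)})>0$, and choose $0<\mu_0<\varepsilon/\beta$ and $\mu_1>\varepsilon\Phi(1,1,0)/\beta$. For large $t$ and $\mu\in[\mu_0,\mu_1]$, put

$$z(\mu)=\mu t^\omega v_{\sigma(i)}+\sum_{s\ne\sigma(i)}t^{\alpha_s}v_s\in W.$$

All estimates below are uniform in $\mu$.

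Let $x=z(\mu)+O(t)$ and $j\notin B$. Modulo $N_j$, the point $x$ is a multiple of $v_{\sigma(j)}\in L_j$ plus a vector of size $O(t^{\alpha_{\sigma(j)+1}})$. By the choice of the exponents,

$$f_j(x)\le-ct^{\omega_j},\qquad\nabla f_j(x)=O(t^{\omega_j-d-3}). \tag{14}$$

Moreover,

$$t^{-\omega}f_i(x)=-\mu\beta+o(1),\qquad t^{-b}\langle\eta_1,x\rangle\to1,\qquad t^{-a}\langle\eta_2,x\rangle\to1. \tag{15}$$

*Step 3: feasible points above $z(\mu)$.* We claim that

$$y\in W^\perp,\ \ z(\mu)+y\in\tilde S\ \Longrightarrow\ \|y\|\le Ct,\quad\langle u_i,y\rangle\le Ct^{1/2}. \tag{16}$$

Put $x=z(\mu)+y$. For $j\notin B$, the gradient inequality at $0$ gives $\varepsilon\varphi_j(x)\le-f_j(x)\le C(t^{\omega_j}+\|y\|)$. Hence

$$|\langle u_j,y\rangle|\le C(t^{1/2}+\|y\|^{1/2})\quad(j\in J'),\qquad|\langle u_i,y\rangle|\le C(t+\|y\|^{1/2}).$$

For $j\in B$, both $f_j(0)$ and $f_j(y)$ are nonpositive. So $y\in C(t+\|y\|^{1/2})Q$, and Step 1 gives $\|y\|\le Ct$. If $\langle u_i,y\rangle\ge0$, it then follows that $y\in Ct^{1/2}Q$. This proves (16).

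Let $D$ be the orthogonal projection of $\tilde S$ on $W$. By (14)–(16) and the choice of $\mu_0,\mu_1$, we have $z(\mu_1)\in\tilde S$ and $z(\mu_0)\notin D$ for large $t$. By (16), the set of $\mu\in[\mu_0,\mu_1]$ with $z(\mu)\in D$ is closed. Let $\mu_*>\mu_0$ be its least element.

Then $z(\mu_*)$ is a boundary point in $W$ of the convex set $D$. So there are a point $x=z(\mu_*)+y\in\tilde S$, with $y\in W^\perp$, and a unit vector $\nu\in W$ such that

$$\langle\nu,x''-x\rangle\le0\quad\text{for all }x''\in\tilde S. \tag{17}$$

*Step 4: a distant, almost feasible point.* By linear independence there is $w\in W^\perp$ with $\langle u_i,w\rangle=1$ and $\langle u_j,w\rangle=0$ for $j\in J\setminus\{i\}$. Under (12), Farkas' lemma gives a solution of these equations in $K^\infty$. Projecting it on $W^\perp$, we may then also assume that $\langle\ell_j,w\rangle\le0$ for all $j\in B$ with $j>p$.

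Fix $R>0$, put $\delta=t^{-d-2}$, and let

$$x'=x+R\nu-\delta y+t^{-d}w.$$

Then $\|x'-x\|=O(1)$, and $d(x',\tilde S)\ge R$ by (17). We check the constraints at $x'$ for large $t$.

- If $j\in B$, then $\tilde f_j(x')=f_j((1-\delta)y+t^{-d}w)\le f_j(y)+C/t\le C/t$, because $\nabla f_j=O(t^{d-1})$ near $y$. If moreover $j>p$ and (12) holds, this value is at most $f_j((1-\delta)y)\le0$.

- If $j\notin B\cup J$, then $\tilde f_j(x')<0$ by (14).

- If $j\in J'$, then $\varepsilon\varphi_j(x')\le(1-\delta)\varepsilon\varphi_j(x)\le-(1-\delta)f_j(x)$. By (14),
$$\tilde f_j(x')\le f_j(x')-f_j(x)+\delta f_j(x)\le Ct^{\omega_j-d-3}-ct^{\omega_j-d-2}<0.$$

- Let $j=i$. On $[x,x']$, divide the three arguments of $\Phi$ by $t^b$, $t^a$ and $t$. By (15) and (16), the resulting point lies within $o(1)$ of the compact set $\{1\}\times\{1\}\times[-C,0]$, where $\partial_3\Phi<0$. By homogeneity, $\partial_3\Phi\le-ct^{\omega-1}$ and $|\partial_1\Phi|+|\partial_2\Phi|\le Ct^{\omega-a}$ at the original arguments. Since $\langle u_i,x'-x\rangle\ge t^{-d}/2$ and $a>d+1$,
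$$\tilde f_i(x')\le\tilde f_i(x)-ct^{\omega-d-1}+Ct^{\omega-a}+Ct^{\omega-d-3}<0.$$

Take $R=k$, choose $t$ so large that all constraint violations are at most $1/k$, and put $x_k=x'$. Hoffman's bound [7] gives $d(x_k,K)\to0$, and $x_k\in K$ under (12). □

**Theorem 13** *Let $K=\mathbb R^n$. Let $\mathcal C$ be the class of all feasible systems $g_1\le0,\dots,g_p\le0$ of convex polynomials, of any degree, with $g_j^\infty=f_j^\infty$ for all $j$. The following statements are equivalent.*

*(i) Condition $(\mathcal B_\infty)$ holds.*

*(ii) Every system in $\mathcal C$ satisfying (AQC) at all its solutions has a Lipschitzian global error bound.*

*(iii) Every system in $\mathcal C$ has a global error bound with some exponent.*

*(iv) Every system in $\mathcal C$ satisfying the Slater condition has a global error bound with some exponent.*

*Proof.* By Corollary 10, (i) implies (ii) and (iii), and each of these implies (iv). If (i) fails, apply Theorem 11 to the polynomials $f_j-1$ and a point $x_0\in S$. The resulting system lies in $\mathcal C$, has the Slater point $x_0$, and violates (2) for every $\gamma$. □

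For two inequalities the criterion is explicit.

**Corollary 14** *Let $K=\mathbb R^n$ and $p=2$. The statements of Theorem 13 fail if and only if, after possibly exchanging $f_1$ and $f_2$, the following three conditions all hold:*

*(a) $f_2^\infty(v)<0$ for some $v\in N_1$;*

*(b) $\dim P_2N_1\ge2$;*

*(c) $U_2\cap(\ell_1+U_1)$ contains a nonzero vector.*

*Proof.* Take an obstruction with $i=2$. Since $W\not\subseteq N_2$, (13) gives $W\subseteq N_1$ and $\sum_Ju_j\in\ell_1+U_1$. This yields (a)–(c). Conversely, an orthonormal basis of $N_1$ starting with $v/\|v\|$ is a recession flag. So $W=N_1$, together with a vector $u_2$ from (c), is an obstruction. □

**Example 15** Let $K=\mathbb R^n$ and $0\le n_1\le\dots\le n_p<n$, with $n_1<n_p$. Consider

$$f_j(x)=g_j(x_1,\dots,x_{n_j})-x_{n_j+1},$$

where $g_j$ is a coercive convex polynomial (a constant if $n_j=0$). The Slater condition holds, and $(\mathcal A_\infty)$ fails at the coordinate vector $e_{n_p+1}$.

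Here $(\mathcal B_\infty)$ holds exactly when $n_p-n_1\le2$. Indeed, by (13) an obstruction has $W\subseteq N_j\subseteq N_1$ for some $j$, so $2\le\dim P_iW\le n_p-n_1-1$. Conversely, if $n_p-n_1\ge3$, the flag $(e_n,\dots,e_{n_1+2})$ and the vector $u_p=-e_{n_1+1}$ give an obstruction.

Thus the Lipschitzian global bound holds for every choice of the $g_j$ if and only if $n_p-n_1\le2$. Up to the sign of $x_1$, Shironin's example has $(n_1,n_2)=(0,3)$.

*Remark.* For general $K$, the last assertion of Theorem 11 can fail without (12). In $\mathbb R^5$, take $K=\{|x_3|\le1\}$, $f_1=g_1(x_5)$ and $f_2=g_2(x_1,x_2,x_3)-x_4$, with $g_1,g_2$ coercive. The flag $(e_4,e_1,e_2)$ and $u_2=e_3$ give an obstruction. Yet every Slater system of this form has a Lipschitzian global bound on $K$, because $x_4$ and $x_5$ can be corrected separately. We leave open the exact criterion when obstructions exist but all of them violate (12).
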